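# A Square-Root Law for the Switching Schedule of the Orthant Based Proximal Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OBProx-SG method for $\ell_1$-regularized optimization alternates two steps. Prox-SG Steps touch every coordinate, while Orthant Steps touch only the nonzero ones and never revive a zero. We ask how rarely the Prox-SG Step can be taken, and answer for strongly convex problems whose gradient noise is bounded and does not vanish. Suppose that cycle $j$ has $P_j$ Prox-SG Steps and $N_j$ Orthant Steps. For polynomial schedules, the worst-case mean squared error after $k$ iterations has exact order $1/k+1/(\sum_j\sqrt{P_j})^2$. Order $\sqrt k$ Prox-SG Steps are therefore sufficient for the optimal rate $1/k$, and they are necessary under any switching rule. Under strict complementarity the method then evaluates $\|x^*\|_0\,k+O(\sqrt k)$ partial derivatives instead of $nk$. Without strict complementarity, it identifies the exact support with probability one if $\sum_j\sqrt{P_j/N_j}<\infty$, and with probability zero otherwise. We also determine the exponent of the resulting trade-off between accuracy and identification.

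**Keywords:** Stochastic Learning · Sparsity · Switching Schedule · Support Identification

## 1 Introduction

Sparse models are cheaper to store and easier to interpret. They are also cheaper to train, provided the optimizer can ignore their zero entries. We study this last point for the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\|x\|_1,\tag{1}$$

where $\lambda>0$ and the smooth function $f$ is accessed through stochastic gradients.

For strongly convex $f$, the proximal stochastic gradient method (Prox-SG) attains the optimal mean squared error $O(1/k)$ [3]. Noise, however, keeps moving its iterates off the support of the solution $x^*$. Regularized dual averaging (RDA) [4, 5, 6], variance-reduced methods [7, 8] and the normal map method [9] do identify the support. These methods evaluate all $n$ partial derivatives at every iteration, and their identification theorems assume *strict complementarity*: $|\nabla_i f(x^*)|<\lambda$ whenever $[x^*]_i=0$. We call $x^*$ *degenerate* if this condition fails. For degenerate solutions, the results we know either place the support between two sets [10] or apply an explicit threshold test [11, 12, 13].

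The Orthant Based Proximal Stochastic Gradient Method (OBProx-SG) of Chen et al. [1], extended to groups in [2], takes another route. It alternates $N_{\mathcal P}$ Prox-SG Steps with $N_{\mathcal O}$ Orthant Steps, which work on the current support only. Its strongly convex bound [1, Theorem 1] assumes an unbiased stochastic gradient mapping and credits contraction only to the Prox-SG Steps. That bound gives no reason to expect the optimal rate once these steps become rare. Yet they are the expensive steps, and the ones that destroy sparsity. This raises our question:

> *How rarely can the Prox-SG Step be taken without losing accuracy, and how rare must it be for the support to settle?*

Related economies have been studied for other methods. Projections can be made logarithmically rare [14], but the intermediate steps remain full-dimensional. Online screening [15] discards coordinates through explicit tests. OBProx-SG performs no test, so the schedule alone decides the outcome.

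**Our Contributions.**

- We prove that a block of $P$ consecutive Prox-SG Steps is worth $\sqrt P$ isolated ones. One Prox-SG Step near each perfect square gives error $O(1/k)$, uniformly over the sizes of the nonzero coefficients. Slightly more frequent steps even give the asymptotic constant of plain stochastic gradient descent (SGD). No switching rule reaches this rate with $o(\sqrt k)$ Prox-SG Steps.
- We prove a zero–one law for identifying degenerate solutions. It is decided by one series that does not depend on the problem. The method needs no thresholding, variance reduction or growing batch.
- For every polynomial budget of Prox-SG Steps, we find the best error exponent, both with and without identification of degenerate solutions.

## 2 The OBProx-SG Method with a Variable Schedule

Let $g_k=\nabla f(x_k)+\xi_k$ be the stochastic gradient, let $\alpha_k$ be the step size, and set

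$$z_k=\operatorname{Prox}_{\alpha_k\lambda\|\cdot\|_1}(x_k-\alpha_kg_k).$$

**Prox-SG Step.** This step sets $x_{k+1}=z_k$. It uses $n$ stochastic partial derivatives.

**Orthant Step.** This step forms $x_k-\alpha_k(g_k+\lambda\operatorname{sign}(x_k))$ and zeroes every entry whose sign differs from that of $x_k$. Equivalently,

$$[x_{k+1}]_i=\begin{cases}[z_k]_i&\text{if }[z_k]_i[x_k]_i>0,\\ 0&\text{otherwise.}\end{cases}$$

It uses only $\|x_k\|_0$ stochastic partial derivatives.

**Switching Mechanism.** We let the two hyperparameters of [1] depend on the cycle. Cycle $j$ starts at iteration $k_j$, with $k_1=0$. It consists of a *proximal phase* of $P_j\ge1$ steps followed by an *orthant phase* of $N_j\ge1$ steps. Its length is $\Lambda_j=P_j+N_j$. We call the schedule *short* if, for some $A>0$ and $\varepsilon\in(0,1]$,

$$\Lambda_j\le A(1+k_j)^{1-\varepsilon}\quad\text{for all }j.$$

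Let $m_k$ be the number of Prox-SG Steps among the first $k$ iterations, and define

$$\Gamma_k=\sum_{j:\,k_j<k}\sqrt{\min\{P_j,\,k-k_j\}}.$$

As recommended in [1], the output is read after an orthant phase. We say that a run *identifies* $x^*$ if $\operatorname{sign}(x_{k_j})=\operatorname{sign}(x^*)$ for all large $j$.

## 3 Convergence and Identification Analysis

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history before $g_k$ is drawn. The theorems of this section are proved in the appendices.

**Assumption 1.** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\|x_0\|,\|x^*\|\le R$. For all $k$ and $i$,

$$\mathbb E_k\xi_k=0,\qquad |[\xi_k]_i|\le\sigma,\qquad \mathbb E_k[\xi_k]_i^2\ge\rho^2>0.$$

Both steps use the classical step size $\alpha_k=1/(L+\mu(k+1))$.

The noise may depend on the iterate and may be correlated across coordinates. The iterates stay in a fixed ball (Appendix A), so the noise conditions matter only there.

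Let $\operatorname{Err}_k$ be the supremum of $\mathbb E\|x_k-x^*\|^2$ over all instances satisfying Assumption 1 with given parameters $(n,\lambda,\mu,L,\sigma,\rho,R)$. Positive constants $c,C$ depend only on these parameters and on the constants describing the schedule. In particular, they do not depend on the smallest nonzero entry of $x^*$ or on a complementarity margin.

**Theorem 1.** *Suppose that the schedule is short and that, for some $\beta\in[0,1)$,*

$$N_j\le A\sqrt{P_{j+1}}\,(1+k_j)^\beta\quad\text{for all }j.$$

*(i) We have $\operatorname{Err}_k\le C(k^{-1}+k^{2\beta-2})$.*

*(ii) If $\beta<1/2$, then $\limsup_k k\operatorname{Err}_k\le n\sigma^2/\mu^2$.*

The schedule $P_j=1$, $N_j=2j$ has $k_j=j^2-1$ and $\beta=1/2$. It attains the rate $1/k$, although the step sizes of all its Prox-SG Steps have a finite sum. The constant in (ii) is exactly that of plain SGD on $\frac\mu2\|x\|^2$ with independent $\pm\sigma$ noise. The next theorem gives the matching lower bound.

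**Theorem 2.** *For every schedule and every $k\ge1$,*

$$\operatorname{Err}_k\ge c\,(k^{-1}+\Gamma_k^{-2}).$$

*If the type of each step is instead chosen adaptively from the past, with at most $m\ge1$ Prox-SG Steps among the first $k$ iterations, then $\operatorname{Err}_k\ge c\,(k^{-1}+m^{-2})$.*

The intuition is as follows. A proximal phase of length $P$ lifts a zero coordinate to height about $\alpha_k\sqrt P$. If the coordinate has a small outward drift $d$, it then escapes with probability about $d\sqrt P$. Coefficients much smaller than $1/\Gamma_k$ are therefore missed.

Without drift, the same coordinate survives $N$ Orthant Steps with probability about $\sqrt{P/(P+N)}$, as the arcsine law suggests [16]. This probability governs identification.

**Theorem 3.** *Suppose that the schedule is short, and fix any instance satisfying Assumption 1.*

*(i) If $\sum_j\sqrt{P_j/N_j}<\infty$, the run identifies $x^*$ almost surely.*

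*(ii) If $\sum_j\sqrt{P_j/N_j}=\infty$ and $x^*$ is degenerate, the run almost surely fails to identify $x^*$.*

*(iii) If strict complementarity holds and $N_j/\log j\to\infty$, then almost surely the run identifies $x^*$, and its first $k$ iterations use at most $\|x^*\|_0\,k+O(m_k)$ partial derivatives. The implied constant depends on the instance and the run.*

By Theorems 1 and 3(iii), the schedule of squares has the optimal worst-case rate. On every nondegenerate problem, its average number of partial derivatives per iteration also tends to that of a method which is told the support in advance.

## 4 Choosing the Schedule

### 4.1 Polynomial schedules

A schedule has *type* $(a,b)\in[0,1)^2$ if $P_j\asymp(1+k_j)^a$ and $N_j\asymp(1+k_j)^b$.

**Corollary 1.** *A schedule of type $(a,b)$ satisfies*

$$\operatorname{Err}_k\asymp k^{-1}+\Gamma_k^{-2}\asymp k^{-1}+k^{2b-a-2}.$$

*It has the optimal rate if and only if $2b-a\le1$. It identifies degenerate solutions if and only if $3b-a>2$.*

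*Proof.* The number of cycles starting in $[k,2k)$ has order $k^{1-\max\{a,b\}}$, so $\Gamma_k\asymp k^{1-\max\{a,b\}+a/2}$. Apply Theorem 2, and Theorem 1 with $\beta=\max\{0,b-a/2\}$. If $a>b$, the series in Theorem 3 diverges. If $a\le b$, these cycles contribute order $k^{1-b+(a-b)/2}$ to it, and we sum over dyadic $k$. ∎

Table 1 shows the case $P_j=1$, $N_j=\lceil j^{p-1}\rceil$, in which the $j$th Prox-SG Step occurs at an iteration of order $j^p$.

**Table 1.** Isolated Prox-SG Steps have thresholds at $p=1,2,3$.

| Spacing | Order of $\operatorname{Err}_k$ | Identifies nondegenerate $x^*$ | Identifies degenerate $x^*$ |
|---|---|---|---|
| $p=1$ | $1/k$ | not always (Section 4.3) | no |
| $1<p\le2$ | $1/k$ | yes | no |
| $2<p\le3$ | $k^{-2/p}$ | yes | no |
| $p>3$ | $k^{-2/p}$ | yes | yes |

### 4.2 The price of identification

The two conditions in Corollary 1 are incompatible. Some conflict is expected from the theory of Hodges-type estimators [17]. The next result measures it for OBProx-SG.

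**Corollary 2.** *Fix $\theta\in(0,1)$ and consider short schedules with $m_k=O(k^\theta)$. The supremum of the exponents $r$ for which some such schedule has $\operatorname{Err}_k=O(k^{-r})$ is $\min\{2\theta,1\}$. Among schedules that identify degenerate solutions, it is $\min\{2\theta,(1+\theta)/2\}$.*

*Proof.* The first claim follows from Theorem 2 and the type $(0,1-\theta)$.

For the second, put $P_j'=\min\{P_j,k-k_j\}$. Hölder's inequality, with sums over $k_j<k$, gives

$$\Gamma_k\le\Big(\sum\sqrt{P_j'/\Lambda_j}\Big)^{1/2}\Big(\sum P_j'\Big)^{1/4}\Big(\sum\Lambda_j\Big)^{1/4}.$$

For an identifying schedule, the first factor is bounded by Theorem 3(ii). Theorem 2 then yields $\operatorname{Err}_k\ge c/\sqrt{k\,m_k}$.

Conversely, use the type $(0,1-\theta)$ if $\theta<1/3$. Otherwise take $b$ slightly larger than $(1+\theta)/2$ and $a=\theta+b-1$. Then $m_k\asymp k^\theta$ and $3b-a>2$, and the exponent is $1+\theta-b$. ∎

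### 4.3 Two examples

Take $n=1$, independent uniform $\pm\sigma$ noise, and $f(x)=\frac\mu2x^2-(\lambda-\gamma)x$ with $0\le\gamma<\min\{\lambda,\sigma\}$. Then $x^*=0$.

*Constant switching parameters do not suffice.* If $\gamma>0$, strict complementarity holds. Nevertheless, a cycle that starts at zero and has $\xi_k=-\sigma$ throughout ends at a positive point. With constant cycle length, this noise pattern almost surely occurs infinitely often.

*OBProx-SG can identify where other methods cannot.* If $\gamma=0$, the solution is degenerate. Noiseless proximal gradient with $x_0>0$ and step $\alpha<1/\mu$ has $x_k=(1-\alpha\mu)^kx_0>0$ forever. An RDA iterate vanishes only if $\sum_{l\le k}(\mu x_l+\xi_l)\ge0$. Identification by RDA would thus keep a symmetric random walk bounded below, which has probability zero. OBProx-SG with $p>3$ identifies $x^*$ almost surely.

## 5 Conclusions

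Two sums describe the switching mechanism of OBProx-SG: $\sum\sqrt{P_j}$ controls worst-case accuracy, and $\sum\sqrt{P_j/N_j}$ decides identification at degenerate solutions. Isolated Prox-SG Steps with linearly growing gaps use the smallest order of full-dimensional steps that retains the optimal rate.

The results require strong convexity and nonvanishing bounded noise, and the constant in Theorem 1(i) depends on $n$. The lower bounds concern OBProx-SG with the step size of Assumption 1, not all algorithms.

## Appendix A. One Coordinate Near Zero

Write $u^\pm=\max\{\pm u,0\}$. Subscripts on constants indicate further dependence. With $\alpha_{-1}=1/L$, we have $1-\mu\alpha_k=\alpha_k/\alpha_{k-1}$.

Both steps satisfy $|[x_{k+1}]_i|\le|[x_k-\alpha_kg_k]_i|$. The map $x\mapsto x-\alpha_k\nabla f(x)$ is $(1-\mu\alpha_k)$-Lipschitz, and $\|\nabla f(0)\|\le\lambda\sqrt n+LR$. Hence $\|x_{k+1}\|\le(1-\mu\alpha_k)\|x_k\|+C\alpha_k$, which gives $\|x_k\|\le C$. Fix a constant $M\ge|\nabla_if(x_k)|+\lambda+\sigma+1$ for all $i,k$.

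**Scalar chains.** Let $\eta_k=\pm[\xi_k]_i$, with fixed sign and index. Let the *drift* $d_k$ be determined by the past, with $|d_k|\le M-\sigma$. A *scalar chain* $y_k$ evolves by setting

$$w=y_k+\alpha_k(d_k+\eta_k),\qquad z=w^+-(w+2\alpha_k\lambda)^-.$$

A Prox-SG Step gives $y_{k+1}=z$, and an Orthant Step gives $y_{k+1}=z\,\mathbf 1\{zy_k>0\}$.

The process $\pm[x_k]_i$ is a scalar chain with drift $\mp\nabla_if(x_k)-\lambda$. Truncating its drift while keeping the noise gives another scalar chain. The two agree as long as the truncation is inactive.

Call an Orthant Step *idle* if $y_k=0$, and a *capture* if $y_k<0=y_{k+1}$. Checking the cases gives

$$y_{k+1}^+\le\big(y_k^++\alpha_k(d_k+\eta_k)\big)^+,\quad\text{with equality if }y_k>0,\tag{A1}$$

$$y_{k+1}-y_k\ge\alpha_k\big[(d_k+\eta_k)\mathbf 1\{\text{not idle}\}+2\lambda\mathbf 1\{y_{k+1}<0\}-M\mathbf 1\{\text{capture}\}\big].\tag{A2}$$

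We also use Lindley's bound [16], which follows by induction. If $v_{k+1}\le(v_k+\delta_k)^+$, then

$$v_t\le\max\Big\{v_s+\sum_{k=s}^{t-1}\delta_k,\ \max_{s<l\le t}\sum_{k=l}^{t-1}\delta_k\Big\}.\tag{A3}$$

A *window* is an interval $[s,t)$ with $t\le2s$. On a window we put $\alpha=\alpha_s$, so that $\alpha/2\le\alpha_k\le\alpha$.

**Lemma 1.** *On a window of length $\ell$, let $S=\sum_{k=s}^{t-1}\alpha_k\eta_k$. The following hold conditionally on the past at $s$.*

*(a) The largest absolute partial sum has $L^4$ norm at most $C\alpha\sqrt\ell$. This remains true if the terms are multiplied by predictable indicators.*

*(b) $\mathbb P_s(S\ge c\alpha\sqrt\ell)\ge c$.*

*(c) $\mathbb P_s(S\ge K\alpha\sqrt\ell)\ge e^{-CK^2}$ whenever $K\ge1$ and $\ell\ge CK^2$.*

*Proof.* Part (a) follows from the maximal Azuma inequality.

For (b), we have $\mathbb E_sS^2\ge\rho^2\alpha^2\ell/4$. Hölder's inequality gives

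$$2\,\mathbb E_sS^+=\mathbb E_s|S|\ge(\mathbb E_sS^2)^{3/2}(\mathbb E_sS^4)^{-1/2}\ge c\alpha\sqrt\ell.$$

Now apply the Paley–Zygmund inequality to $S^+$.

For (c), the bound $e^u\ge1+u+u^2/3$ for $u\ge-1$ and Hoeffding's lemma give

$$e^{\rho^2v^2/4}\le\mathbb E_ke^{v\eta_k}\le e^{\sigma^2v^2/2}.\tag{A4}$$

The lower bound holds for $|v|\le1/\sigma$, and the upper bound for all $v$. Take $v=1+32K/\rho^2$ and $Y=\exp(vS/(\alpha\sqrt\ell))$. If $\ell\ge\sigma^2v^2$, then $\mathbb E_sY\ge e^{\rho^2v^2/16}$ and $\mathbb E_sY^2\le e^{2\sigma^2v^2}$. By Paley–Zygmund, $Y\ge\frac12\mathbb E_sY$ with probability at least $\frac14e^{-2\sigma^2v^2}$. On that event, $S\ge K\alpha\sqrt\ell$. ∎

Let $Z$ be the set of cycles $j$ whose proximal phase lies in the window and starts at $y_{k_j}=0$. An orthant phase containing an idle step or a capture ends at zero, and it contains at most one capture. Every such phase in the window, except possibly the last, is followed by a cycle in $Z$. For a short schedule, the counts in the window therefore satisfy

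$$\#\text{idle}\le Cs^{1-\varepsilon}+\sum_{j\in Z}N_{j-1},\qquad \#\text{captures}\le1+|Z|.\tag{A5}$$

**Lemma 2.** *If $d_k\ge d>0$ on a window, then $\mathbb E_s\sum_{j\in Z}\min\{1,d\sqrt{P_j}\}\le C$.*

*Proof.* Put $\phi_k=\exp(-d\,y_k^+/(\sigma^2\alpha))\in[0,1]$. This is a supermartingale: when $y_k>0$ use (A1) and (A4), and when $y_k\le0$ use $\phi_k=1$.

By (A2) and Lemma 1(b), a proximal phase started at zero ends above $c\alpha\sqrt{P_j}$ with probability at least $c$. It thus decreases $\phi$ by at least $c\min\{1,d\sqrt{P_j}\}$ in conditional expectation. The expected decreases sum to at most one. ∎

**Lemma 3.** *Suppose that a cycle with lengths $P,N,\Lambda$ is a window $[s,t)$. Let $H$ be the event that $y_k\le0$ for some $k\in[s,s+P]$. There is a constant $c_0\in(0,1)$ for which the following hold.*

*(a) If $d_k\le c_0/\sqrt\Lambda$ throughout, then $\mathbb P_s(H,\ y_t>0)\le C\sqrt{P/\Lambda}$.*

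*(b) If $d_k\ge-c_0/\sqrt\Lambda$ throughout and $y_s=0$, then $\mathbb P_s(y_t>0)\ge c\sqrt{P/\Lambda}$.*

*(c) If $d_k\le-\gamma<0$ throughout, then $\mathbb P_s(H,\ y_{s+P+l}>0)\le q^l/(1-q)$ for $0\le l\le N$, where $q=e^{-\gamma^2/(4\sigma^2)}$.*

*Proof.* Put $v_k=y_k^+/\alpha$ and $\zeta_k=(\alpha_k/\alpha)(d_k+\eta_k)$. Then $|\zeta_k|\le M$, and $\zeta_k$ has conditional variance at least $\rho^2/4$. Let $V=v_{s+P}$ and $B=\sqrt\Lambda$.

(a) We may assume $N\ge P$, since otherwise the claim is trivial. By (A1), (A3) and Lemma 1(a), $\mathbb E_s[V;H]\le C\sqrt P$.

Condition on the past at $s+P$, and suppose that $0<V<B$. Run the walk with increments $\zeta_k$ from $V$ until it leaves $(0,B)$ or makes $N$ steps. Let $T$ be its duration and $V'\in[-M,B+M]$ its final value.

For $\psi(v)=v(2B-v)$, each step changes $\psi$ in conditional mean by at most $2c_0-\rho^2/4$. This is at most $-\rho^2/8$ if $c_0$ is small. Also $\psi(V')+M(2B+M)\ge B^2\mathbf 1\{V'\ge B\}$. Optional stopping gives

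$$\tfrac{\rho^2}8\,\mathbb ET+B^2\,\mathbb P(V'\ge B)\le CB(V+1).$$

Survival requires $T=N\ge B^2/2$ or $V'\ge B$. Its probability is thus at most $C(V+1)/B$, a bound that is trivial for the other values of $V$. Take expectations on $H$.

(b) For small $c_0$, (A2) and Lemma 1(b) give $V\ge c\sqrt P$ with probability at least $c$. From any height at least $(2\sigma+1)B$, the chain survives the rest of the cycle with probability at least $3/4$, by Kolmogorov's inequality.

If $V$ is below this height, stop the orthant phase when $v_k$ leaves $(0,(2\sigma+1)B)$. For $c_0\le\rho^2/(16\sigma)$, (A4) shows that $\exp(v_k/(\sigma B))-1$ is a submartingale. The stopped process is bounded by a constant and vanishes at zero. It therefore ends at a positive value with probability at least $cV/B$. Combining the three estimates proves (b).

(c) Put $\vartheta=\gamma/\sigma^2$ and $\phi_k=e^{\vartheta v_k}$. By (A4), $\mathbb E_ke^{\vartheta\zeta_k}\le q$, so (A1) gives $\mathbb E_k\phi_{k+1}\le1+q\phi_k$. Starting from the first nonpositive value, we obtain $\mathbb E_s[\phi_{s+P};H]\le1/(1-q)$. During the orthant phase, $\phi_k\mathbf 1\{y_k>0\}$ contracts by a factor $q$ per step in conditional mean. ∎

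## Appendix B. Proof of Theorem 1

Write $e_k=x_k-x^*$, $D_k=\|e_k\|$ and $r_k=\nabla f(x_k)-\nabla f(x^*)$. We freeze the gradient over windows, a standard device in stochastic approximation (see [9]). Lemma 2 will control the progress lost at zero.

Fix a window $[s,t)$. Put $D=D_s$ and $h=\sum_{k=s}^{t-1}\alpha_k$, and assume $h\le\min\{1,1/(2\sqrt nL)\}$. Let $W$ be the largest absolute partial sum of $\alpha_k[\xi_k]_i$ in the window, over all $i$, with or without the idle steps of coordinate $i$. Lemma 1(a) gives

$$\mathbb E_sW^4\le C(t-s)^2/s^4\le C/s^2.$$

Constants in Steps 1–3 do not depend on $h$. When treating one coordinate, we drop its index and flip its sign so that $x^*\ge0$. If $x^*>0$, its drift is $d_k=-r_k$.

**Step 1: Errors are almost monotone.** Soft thresholding is nondecreasing and 1-Lipschitz, and it maps $x^*-\alpha_k\nabla f(x^*)$ to $x^*$. Call a step *blocked* for the coordinate if $x^*>0$ and $x_{k+1}=0<z_k$. At every other step,

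$$e_{k+1}\text{ lies between }0\text{ and }e_k-\alpha_k(r_k+\xi_k),\tag{B1}$$

and consequently

$$e_{k+1}^\pm\le\big(e_k^\pm\mp\alpha_k(r_k+\xi_k)\big)^+.\tag{B2}$$

At a blocked step, (B2) still holds for $e^+$, while $e_{k+1}^-=x^*\le e_k^-$. Apply (A3), for $e^-$ separately before the first and after the last blocked step. For $s\le l\le k\le t$, this yields

$$e_k^\pm\le e_l^\pm+h\max_{s\le u<t}r_u^\mp+4W.\tag{B3}$$

Put $\Delta=4W+hL\max_{s\le k\le t}D_k$. Then $e_k^\pm\le e_l^\pm+\Delta$ in every coordinate. It follows that

$$\max_{s\le k\le t}D_k\le D+\sqrt n\,\Delta,\qquad \Delta\le8W+2hLD.\tag{B4}$$

**Step 2: Either the error drops or the gradient barely moves.** Suppose that $e_s\ge0$; the other case is symmetric. Step 1 gives $e_k\le e_s+\Delta$ and

$$e_k=e_k^+-e_k^-\ge e_t^+-2\Delta\ge|e_t|-3\Delta.$$

Hence $|e_k-e_s|\le(|e_s|-|e_t|)^++3\Delta$. Since $|e_t|\le|e_s|+\Delta$, we also have

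$$\big((|e_s|-|e_t|)^+\big)^2\le e_s^2-e_t^2+\Delta(2|e_s|+\Delta).$$

Summing over coordinates gives $\|x_k-x_s\|^2\le2(D^2-D_t^2)+C(\Delta D+\Delta^2)$. On the event $G=\{D_t^2>(1-2\mu h)D^2\}$, we conclude that

$$\omega:=\max_{s\le k\le t}\|r_k-r_s\|\le C\big(\sqrt h\,D+W/\sqrt h\big).\tag{B5}$$

**Step 3: The loss at zero.** For each coordinate, define

$$Q=\max\{|e_s-hr_s|,\ h|r_s|\},\qquad X=(|e_t|-Q)^+.$$

We always have $X\le\Delta+h|r_s|\le C(hD+W)$. By (B2) and (A3), $e_t^+\le Q+h\omega+2W$. The same bound holds for $e_t^-$ if $x^*=0$.

It remains to bound $e_t^-$ when $x^*>0$. Put $d=-r_s$. If $d\le s^{-1/2}$ or $d<2\omega$, then (B3) gives

$$e_t^-\le e_s^-+hr_s+hd^++h\omega+4W\le Q+hs^{-1/2}+3h\omega+4W.$$

Otherwise (A2) gives

$$e_t^-\le Q+h\omega+W+\alpha\,(d\cdot\#\text{idle}+M\cdot\#\text{captures}).$$

In this case the coordinate agrees with the scalar chain whose drift is $\max\{d_k,d/2\}$. For $j\in Z$,

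$$dN_{j-1}+M\le\min\{1,d\sqrt{P_j}\}\Big(dN_{j-1}+\frac{N_{j-1}}{\sqrt{P_j}}+M+\frac Md\Big).$$

For the truncated chain, Lemma 2 and (A5) thus give

$$\mathbb E_s[d\cdot\#\text{idle}+M\cdot\#\text{captures}]\le C\big(ds^{1-\varepsilon}+s^\beta+\sqrt s\big).$$

Let $\kappa=\min\{1,2-2\beta\}$. Using $d\le LD$, $\alpha\le C/s$ and (B5), we obtain for every coordinate

$$\mathbb E_s[X;G]\le C\big(h^{3/2}D+s^{-\varepsilon}D+s^{-\kappa/2}\big).\tag{B6}$$

**Step 4: Proof of (i).** Put $Y=\max\{D_t^2,(1-2\mu h)D^2\}$. Strong convexity gives $\sum_iQ_i^2\le(1-2\mu h+2h^2L^2)D^2$. Therefore

$$Y\le(1-2\mu h)D^2+C(h^2D^2+W^2)+CD\,\mathbf 1_G\sum_iX_i.$$

Take $t=\lceil(1+\tau)s\rceil$ with a small constant $\tau>0$, so that $\mu h\to\log(1+\tau)$. For large $s$, (B6) and Young's inequality yield

$$\mathbb E_sD_t^2\le\mathbb E_sY\le\big(1-\tfrac32\mu h\big)D^2+C_\tau s^{-\kappa}.\tag{B7}$$

For small $\tau$, we have $(1+\tau)^\kappa\big(1-\frac32\log(1+\tau)\big)<1$. Hence $s^\kappa\,\mathbb ED_s^2$ is bounded along consecutive windows. Bound (B4) covers the intermediate indices, and boundedness of the iterates covers the initial ones. This proves (i).

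**Step 5: Fourth moments.** From now on $\beta<1/2$, and all $o(\cdot)$ terms are uniform over instances. By (B4), $|Y-D^2|\le C(hD^2+DW+W^2)$. Expand $Y^2$ around $D^2$ and use (B7). For small $\tau$, this gives

$$\mathbb E_sD_t^4\le\big(1-\tfrac52\mu h\big)D^4+C_\tau(D^2/s+1/s^2).$$

Iterating as in Step 4 yields $\mathbb ED_k^4\le C/k^2$.

**Step 6: Wrong signs are rare.** Call $k$ *bad* if $[x_k]_i[x^*]_i\le0$ for some $i$ with $[x^*]_i\ne0$. We show that the expected number of bad indices in $[s,2s)$ is $o(s)$.

Fix $K$. By (i) and (B4), $\max_{s\le k\le2s}D_k\le K/\sqrt s$ outside an event of probability $C/K^2$. It therefore suffices to count the indices with $y_k\le0$ for a truncated chain with $y_s\ge-K/\sqrt s$ and $|d_k|\le LK/\sqrt s$. Define

$$\pi_k=y_{k+1}^+-y_k^+-\alpha_k(d_k+\eta_k)\mathbf 1\{y_k>0\}\ge0.$$

By (A1), (A3) and Lemma 1(a), $\mathbb E_s\sum_{k=s}^{2s-1}\pi_k\le C_K/\sqrt s$.

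Consider $P\le Cs^{1-\varepsilon}$ consecutive Prox-SG Steps started at zero. By Lemma 1(b), their contribution to $\sum\pi_k$ has conditional mean at least $c\alpha\sqrt P-2\alpha PLK/\sqrt s$. For large $s$, this is at least $\frac c2\alpha\sqrt P$. We obtain three estimates.

- Taking $P=1$, the expected number of Prox-SG Steps with $y_k=0$ is at most $C_K\sqrt s$.
- Taking whole phases, $\mathbb E_s\sum_{j\in Z}\sqrt{P_j}\le C_K\sqrt s$. By (A5), the expected number of idle steps is at most $C_Ks^{\beta+1/2}+Cs^{1-\varepsilon}$, and that of captures is at most $C_K\sqrt s$.
- Summing (A2) and using $\mathbb E_s(y_{2s}-y_s)\le C_K/\sqrt s$, the expected number of indices with $y_k<0$ is at most $C_K\sqrt s$.

All three counts are $o(s)$. Since $K$ is arbitrary, the claim follows. Put $b_k=\mathbb E[D_k^2;\,k\text{ bad}]$. Step 5 and the Cauchy–Schwarz inequality give

$$\sum_{s\le k<2s}b_k=o(1).\tag{B8}$$

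**Step 7: Proof of (ii).** Obtain $\hat x_k$ from $x_k$ by zeroing the entries with $[x_k]_i[x^*]_i<0$, and put $\hat e_k=\hat x_k-x^*$.

In a coordinate with $x^*>0\ge x_k$, (A1) gives $\hat e_{k+1}^2\le\hat e_k^2+\alpha_k^2(r_k+\xi_k)^2$. In all other coordinates, (B1) applies and $\hat e_k=e_k$. Summing,

$$\mathbb E\|\hat e_{k+1}\|^2\le\mathbb E\|\hat e_k\|^2-2\mu\alpha_k\mathbb ED_k^2+2L\alpha_kb_k+\alpha_k^2\big(n\sigma^2+L^2\mathbb ED_k^2\big).$$

Use $D_k\ge\|\hat e_k\|$ and $1-2\mu\alpha_k\le(\alpha_k/\alpha_{k-1})^2$, divide by $\alpha_k^2$, and telescope. By (B8), $\sum_{l<k}b_l/\alpha_l=o(k)$. Hence

$$k\,\mathbb E\|\hat e_k\|^2\le n\sigma^2/\mu^2+o(1).$$

Finally, fix a small $\tau'>0$. By (B8), there is an $l\in[(1-\tau')k,k]$ with $b_l=o(1/k)$, and $\mathbb ED_l^2\le\mathbb E\|\hat e_l\|^2+b_l$. Applying (B4) on $[l,k)$ gives $k\,\mathbb ED_k^2\le n\sigma^2/\mu^2+C\sqrt{\tau'}+o(1)$. Let $\tau'\to0$. ∎

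## Appendix C. Proof of Theorem 2

Let $u$ be the first basis vector. For $0<v\le R$, take

$$f(x)=\tfrac\mu2\|x-vu\|^2-\lambda[x]_1,$$

with independent uniform $\pm\sigma$ noise in every coordinate. Then $x^*=vu$. Put $d=\mu v$, $\eta_l=-[\xi_l]_1$ and $S_k=\sum_{l<k}\eta_l$.

**The term $1/k$.** Take $v=R$ and $x_0=x^*$. The event that $S_l>-R(L+\mu l)$ for all $l$ has a fixed positive probability. On it, the first coordinate stays positive and $[x_k]_1=R+\alpha_{k-1}S_k$, whatever the step types.

This event and $\{S_k\ge c\sqrt k\}$ are both increasing in the independent variables $\eta_l$. Harris's inequality says that such events are positively correlated. They therefore occur together with probability at least $c$, and $\operatorname{Err}_k\ge c/k$.

**The second term.** Take $x_0=0$, and let $\Gamma$ denote $\Gamma_k$, or $m$ in the adaptive case. Choose $d=c_1/\Gamma$ with $c_1=\min\{\sigma/80,\mu R\}$.

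Define a process $\bar y$ with $\bar y_0=0$ as follows. If step $l$ is a Prox-SG Step or $\bar y_l>0$, set

$$\bar y_{l+1}=(\bar y_l+d+\eta_l)^+,\qquad \pi_l=(\bar y_l+d+\eta_l)^-.$$

Otherwise set $\bar y_{l+1}=\pi_l=0$. Since $1-\mu\alpha_l=\alpha_l/\alpha_{l-1}$, induction gives $[x_l]_1^+\le\alpha_{l-1}\bar y_l$.

Put $\vartheta=4d/\sigma^2$ and $\psi(y)=1-e^{-\vartheta y}$. As $\vartheta\sigma\le1$,

$$\mathbb Ee^{-\vartheta(d+\eta_l)}=e^{-\vartheta d}\cosh(\vartheta\sigma)\ge e^{-\vartheta d+\vartheta^2\sigma^2/4}=1.$$

An unclipped step thus does not increase $\psi$ in conditional mean. Clipping adds $e^{\vartheta\pi_l}-1\le2\vartheta\pi_l$, so

$$\mathbb E\psi(\bar y_k)\le2\vartheta\,\mathbb E\sum_{l<k}\pi_l.$$

An orthant phase contributes at most $\sigma$ to $\sum\pi_l$. A proximal phase of length $P$ contributes at most the largest absolute partial sum of its noise, whose mean is at most $2\sigma\sqrt P$. In the adaptive case, each Prox-SG Step and the run of Orthant Steps after it contribute at most $2\sigma$ together. In both cases, $\mathbb E\sum_{l<k}\pi_l\le3\sigma\Gamma$.

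It follows that $\mathbb E\psi(\bar y_k)\le24d\Gamma/\sigma\le0.3$. By Markov's inequality, $\bar y_k<1/\vartheta$ with probability at least $1/2$. On that event, $[x_k]_1\le\sigma^2/(4\mu dk)$.

If $\Gamma^2\le2c_1^2k/\sigma^2$, this bound is at most $v/2$, and $\operatorname{Err}_k\ge v^2/8=c/\Gamma^2$. Otherwise $\Gamma^{-2}\le C/k$, and the first bound suffices. ∎

## Appendix D. Proof of Theorem 3

Constants may now depend on the instance. A short schedule satisfies the hypothesis of Theorem 1 with $\beta=1-\varepsilon$, so $\mathbb ED_k^2\to0$.

Let $\delta$ be the smallest nonzero $|[x^*]_i|$, or $\delta=1$ if $x^*=0$. When $D_k<\delta$, no coordinate is blocked. Then (B1) gives

$$D_{k+1}^2\le(1-\mu\alpha_k)^2D_k^2-2\alpha_k\langle e_k-\alpha_kr_k,\xi_k\rangle+n\sigma^2\alpha_k^2,\tag{D1}$$

where $\|e_k-\alpha_kr_k\|\le D_k$.

**Lemma 4.** *Almost surely, $D_k^2=O(k^{-1+\varepsilon/2})$ and $\liminf_k kD_k^2<\infty$.*

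*Proof.* Let $T_s$ be the first $k\ge s$ with $D_k\ge\delta$. By (D1), $D_{k\wedge T_s}^2+n\sigma^2\sum_{l\ge k}\alpha_l^2$ is a nonnegative supermartingale. Thus

$$\mathbb P(T_s<\infty)\le(\mathbb ED_s^2+C/s)/\delta^2\to0.$$

Almost surely, then, $T_s=\infty$ for some $s$.

For fixed $s$, the variables $U_k=D_k^2\mathbf 1\{T_s>k\}$ satisfy

$$\mathbb E_kU_{k+1}\le(\alpha_k/\alpha_{k-1})^2U_k+n\sigma^2\alpha_k^2.$$

Hence $\mathbb EU_k=O(1/k)$, and Fatou's lemma gives the second claim. Moreover,

$$\alpha_{k-1}^{-1+\varepsilon/2}U_k+n\sigma^2\sum_{l\ge k}\alpha_l^{1+\varepsilon/2}$$

is a nonnegative supermartingale. It is almost surely bounded, which gives the first claim. ∎

**Lemma 5.** *If $[x^*]_i=0$, then for either choice $y_k=\pm[x_k]_i$, almost surely $y_k\le0$ infinitely often.*

*Proof.* Optimality of $x^*$ gives $d_k\le LD_k$. Fix $K\ge1$, and suppose that $D_s\le K/\sqrt s$ for a large $s$. Consider the window $[s,t)$ of length $\lceil\tau s\rceil$. Constants $B$ and $\tau$ will be chosen in this order, with $B^2\ge2(K^2+n\sigma^2/\mu^2)$.

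For $D_k$ to exceed $B/\sqrt s$ in the window, the martingale in (D1) must first reach $B^2/(2s)$. Until then, its increments are at most $CBs^{-3/2}$ in absolute value. By Azuma's inequality, this event has conditional probability at most $e^{-cB^2/\tau}$.

By Lemma 1(c), for small $\tau$ and large $s$,

$$\mathbb P_s\Big(\sum_{k=s}^{t-1}\alpha_k\eta_k\le-\frac{K+1}{\sqrt s}\Big)\ge e^{-C(K+1)^2/\tau}.$$

Choose $B$ with $cB^2>C(K+1)^2$. Then choose $\tau$ small enough that $2\tau LB/\mu\le1$. With conditional probability at least $c_K>0$, the displayed event occurs and $D_k\le B/\sqrt s$ throughout. If $y$ stayed positive on $[s,t]$, we would then have

$$y_t=y_s+\sum_{k=s}^{t-1}\alpha_k(d_k+\eta_k)\le\frac{K+1-(K+1)}{\sqrt s}=0,$$

which is impossible.

Let $E_l$ be the event that $y_k>0$ for all $k\ge l$. We have shown that $\mathbb P_s(E_l)\le1-c_K$ whenever $s$ is large and $sD_s^2\le K^2$. By Lemma 4, almost surely this happens infinitely often for some integer $K$. Lévy's zero–one law gives $\mathbb P_s(E_l)\to\mathbf 1_{E_l}$, so $\mathbb P(E_l)=0$. ∎

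We now prove the theorem. By Lemma 4, the nonzero coordinates of $x^*$ eventually have the correct signs in $x_k$, and

$$\sqrt{\Lambda_j}\max_{k_j\le k\le k_{j+1}}D_k\to0\quad\text{almost surely.}\tag{D2}$$

Every sufficiently late cycle is a window. The series $\sum\sqrt{P_j/N_j}$ and $\sum\sqrt{P_j/\Lambda_j}$ converge or diverge together.

**(i)** Fix $i$ with $[x^*]_i=0$ and a choice $y=\pm[x]_i$. On cycle $j$, run the scalar chain started at $y_{k_j}$ with drift $\min\{d_k,c_0/\sqrt{\Lambda_j}\}$. By (D2), it agrees with $y$ for all large $j$.

Lemma 3(a) and the Borel–Cantelli lemma show that only finitely many cycles visit $(-\infty,0]$ and then end at a positive value. Here we use that an Orthant Step cannot make a nonpositive value positive. By Lemma 5, $y$ visits $(-\infty,0]$ after the last such cycle. Induction gives $y_{k_j}\le0$ for all large $j$. Both signs together give $[x_{k_j}]_i=0$.

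**(ii)** Choose a degenerate coordinate, and the sign $y=\pm[x]_i$ whose drift vanishes at $x^*$. Then $d_k\ge-LD_k$. On cycle $j$, run the scalar chain started at zero with drift $\max\{d_k,-c_0/\sqrt{\Lambda_j}\}$.

By Lemma 3(b) and Lévy's conditional Borel–Cantelli lemma, infinitely many of these chains end at a positive value. If the run identified $x^*$, (D2) would make them agree with $y$ for all large $j$. They would then end at zero, a contradiction.

**(iii)** Strict complementarity gives a $\gamma\in(0,\lambda)$ such that eventually $d_k\le-\gamma$, for both signs of every coordinate with $[x^*]_i=0$. Repeat the proof of (i) with drift $\min\{d_k,-\gamma\}$ and Lemma 3(c). Since $\sum_jq^{N_j}<\infty$, the run identifies $x^*$.

For one such truncated chain, let $\ell_j$ count its positive values in orthant phase $j$ on the event $H$ of Lemma 3, and set $\ell_j=0$ otherwise. By Lemma 3(c), the conditional second moments of $\ell_j$ are uniformly bounded. The martingale strong law gives $\sum_{j\le J}\ell_j=O(J)$ almost surely.

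After identification, $H$ holds in every cycle. At most $m_k$ cycles have begun before iteration $k$, so the Orthant Steps use $O(m_k)$ partial derivatives outside the support of $x^*$. They use at most $\|x^*\|_0\,k$ inside it, and the Prox-SG Steps use $nm_k$. ∎
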